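# Global asymptotic normality for partial functional linear regression under a kurtosis condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Chen and Peng (2016) obtained a normal limit for the finite-dimensional part of a partial functional linear model with a smooth slope function. We prove asymptotic normality for the whole parameter, slope included. Suppose that the design is nondegenerate, that linear functionals of the covariates have bounded kurtosis, and that the design distribution and a regular error density are known. Then a randomized estimator of the whole parameter is asymptotically normal in total variation and asymptotically sufficient, uniformly over $L^2$ balls of slopes. The slope need not be smooth, the errors need not be normal, and no decay rate or spacing is imposed on the eigenvalues. Our bound on the resulting Le Cam distance has the exact order for Gaussian designs with polynomially decaying eigenvalues and normal errors. When the design and error distributions are unknown, we give a weaker joint normal approximation for all coefficients of the polynomial spline estimator with $o(\sqrt n)$ knots. It also corrects the published rate for the slope.

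**Keywords** Functional data analysis · Asymptotic normality · Le Cam distance · Polynomial spline

## 1 Introduction

Many studies record a curve for each subject together with a few scalar measurements. The functional linear model describes the effect of the curve on a response through a slope function (Ramsay and Silverman 2005). This function has been estimated by principal components (Hall and Horowitz 2007), by penalized splines (Cardot et al. 2003; Crambes et al. 2009) and by reproducing kernel methods (Cai and Yuan 2012). Yan and Yao (2026) give minimax rates for discretely observed curves.

Adding scalar covariates leads to the partial functional linear model, studied by Shin (2009) and, in high dimensions, by Kong et al. (2016). Zhou et al. (2016) fitted it by polynomial splines. Their first theorem gives a normal limit for the scalar coefficients when the slope is smooth and the regression of the scalar covariates on the curve is linear with smooth coefficient functions. For the slope they state only a rate. General partial linear theory now gives root-$n$ results for scalar coefficients under weaker smoothness or without the linearity condition (Donald and Newey 1994; Gu et al. 2026). The normal limits in those results remain finite-dimensional.

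A much stronger form of asymptotic normality is equivalence, in Le Cam's sense, to a Gaussian shift model (Brown and Low 1996; Nussbaum 1996). The closest result we know is due to Meister (2011), for the functional linear model with known design distribution and no scalar covariates. He assumes normal errors, a tail bound on the curve, polynomially decaying and separated eigenvalues, and a slope that is sufficiently smooth in the eigenbasis. For non-normal errors, Grama and Nussbaum (2002) treat smooth regression functions on a one-dimensional grid by a Hungarian construction, which relies on the ordering of the design points.

In this paper we establish such an equivalence for the partial functional linear model over whole $L^2$ balls of slopes. We assume a nondegenerate design with bounded kurtosis, and we take the design distribution and a regular error density as known. We need none of Meister's smoothness, spectral or normality assumptions. We also give a rate, with a matching lower bound in the Gaussian case with polynomial eigenvalue decay. The kurtosis condition is additional to the assumptions of Zhou et al. (2016), and we show that it cannot simply be omitted. A separate, weaker theorem treats their spline estimator, which uses the data alone.

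The proof reveals the responses gradually through Brownian noise. This is stochastic localization (Eldan 2013), and martingale embeddings of this kind were used for central limit theorems by Eldan et al. (2020). At each instant the observations are close to a normal regression with a randomly weighted design. We rotate that design onto its population version by blockwise Gram–Schmidt orthogonalization, adapting an idea of Reiß (2008). Girsanov's theorem then bounds the total error. The passage from local to global follows the sample splitting of Nussbaum (1996).

Section 2 introduces the model, its Gaussian counterpart and the spline estimator. Section 3 states the results, Sect. 4 gives examples and Sect. 5 concludes. The proofs are in the Appendix.

## 2 The model and polynomial spline estimation

We observe i.i.d. copies $(X_i,\mathbf Z_i,Y_i)$, $i=1,\dots,n$, of
$$Y=\mu_\theta+\varepsilon,\qquad \mu_\theta=\mathbf Z^T\beta+\langle X,\alpha\rangle,\qquad \theta=(\beta,\alpha). \tag{1}$$
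Here $X$ and $\alpha$ belong to $H=L^2[0,1]$, and $\mathbf Z,\beta\in\mathbb R^p$ with $p\ge1$ fixed. The error is independent of $(X,\mathbf Z)$, with mean zero and variance $\sigma^2\in(0,\infty)$. We write $\|\cdot\|$ for the norm of $H$ and $|\cdot|$ for Euclidean and $\ell_2$ norms.

Let $\Gamma=E(X\otimes X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_k$. Put
$$\alpha_k=\langle\alpha,\phi_k\rangle,\quad \chi_k=\frac{\langle X,\phi_k\rangle}{\sqrt{\lambda_k}},\quad c_k=E(\mathbf Z\chi_k),\quad \eta=\mathbf Z-\sum_kc_k\chi_k,\quad \Sigma=E\eta\eta^T.$$
When $E(\mathbf Z\mid X)$ is linear, $\Sigma$ is the matrix used by Zhou et al. (2016).

Suppose that $\varepsilon$ has density $f$ with Fisher information $\mathcal I=\int f'^2/f$. The Gaussian counterpart of (1) is
$$y_0=\beta+\frac{\Sigma^{-1/2}g_0}{\sqrt{n\mathcal I}},\qquad y_k=\sqrt{\lambda_k}\,\alpha_k+c_k^T\beta+\frac{g_k}{\sqrt{n\mathcal I}},\quad k\ge1, \tag{2}$$
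where $g_0\sim N(0,I_p)$ and $g_k\sim N(0,1)$ are independent. In both models the parameter ranges over
$$\Theta_R=\mathbb R^p\times\{\alpha\in H:\|\alpha\|\le R\}.$$

Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The Le Cam distance $\Delta_n$ is the infimum of the numbers $t$ such that each of (1) and (2) can be transformed into the other with total variation error at most $t$ for all $\theta\in\Theta_R$. The transformations are Markov kernels that do not depend on $\theta$.

For the spline estimator, let $S_K$ be a $K$-dimensional space of polynomial splines with orthonormal basis $B_1,\dots,B_K$. Set
$$U=(\mathbf Z^T,\langle X,B_1\rangle,\dots,\langle X,B_K\rangle)^T,\qquad \Omega_K=EUU^T.$$
Least squares regression of $Y_i$ on $U_i$ gives $\widehat\vartheta=(\widehat\beta^T,\widehat b^T)^T$ and $\widehat\alpha=\sum_j\widehat b_jB_j$. These are the estimators of Zhou et al. (2016). Their population versions are $\vartheta^*=\Omega_K^{-1}E(UY)$ and the corresponding $\beta^*$ and $\alpha^*$.

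Let $\eta_K$ be the residual of $\mathbf Z$ after $L^2(P)$ projection on $\{\langle X,a\rangle:a\in S_K\}$. The two approximation errors are
$$e_K^2=\min_{a\in S_K}E\langle X,\alpha-a\rangle^2,\qquad \bar e_K^2=E|\eta_K-\eta|^2.$$

## 3 Asymptotic properties

We use the following conditions.

**(A1)** $E\|X\|^2+E|\mathbf Z|^2<\infty$, $\Gamma$ is injective, and $\Sigma$ is positive definite.

**(A2)** There is $\kappa<\infty$ such that $E\mu_\theta^4\le\kappa(E\mu_\theta^2)^2$ for all $\theta\in\mathbb R^p\times H$.

**(A3)** The density $f$ is positive and three times continuously differentiable, and $E|(f^{(j)}/f)(\varepsilon)|^{16}<\infty$ for $j=1,2,3$. For some $u_0>0$,
$$\sup_{|u|\le u_0}\int \frac{f(x-u)^2}{f(x)}\,dx<\infty .$$

**Remark 1** Condition (A1) follows from (C2)–(C5) of Zhou et al. (2016). Condition (A2) is the version for (1) of a familiar assumption in functional regression; see Cai and Yuan (2012). It holds with $\kappa=3$ for jointly Gaussian covariates, and it does not require independent scores. Condition (A3) covers normal and logistic errors, Student errors with finite variance, and finite normal mixtures.

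Define
$$m_n=\#\{k\ge1:nR^2\lambda_k\ge k\},\qquad \delta_n^2=\frac{(m_n+1)^2}{n}+R^2\sup_{k>m_n}k\lambda_k. \tag{3}$$

**Theorem 1** *Assume (A1)–(A3). There is a constant $C$, depending only on $p$, $\kappa$ and $f$, such that for every $n$ and $R>0$ there are randomized estimators $\widetilde\beta,\widetilde\alpha_1,\widetilde\alpha_2,\dots$ with the following properties. They are constructed from the sample, $f$, $\kappa$, $R$ and the second moments of $(X,\mathbf Z)$.*

*(i) For all $\theta\in\Theta_R$, the joint law of*
$$\sqrt{n\mathcal I}\,\Sigma^{1/2}(\widetilde\beta-\beta),\qquad \sqrt{n\mathcal I}\,\big\{\sqrt{\lambda_k}(\widetilde\alpha_k-\alpha_k)+c_k^T(\widetilde\beta-\beta)\big\},\quad k\ge1,$$
*is within $C\delta_n$, in total variation, of the law of an i.i.d. standard normal sequence.*

*(ii) A Markov kernel, depending on the design distribution and $f$ but not on $\theta$, reproduces the law of the sample from these estimators with total variation error at most $C\delta_n$ on $\Theta_R$.*

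*Moreover, $\Delta_n\le C\delta_n$, and $\delta_n\to0$ for every fixed $R$.*

**Remark 2** The first marginal in (i) gives
$$\sup_{\theta\in\Theta_R}d_{TV}\Big(\mathcal L\{\sqrt n(\widetilde\beta-\beta)\},\,N(0,\mathcal I^{-1}\Sigma^{-1})\Big)\le C\delta_n .$$
Theorem 1 of Zhou et al. (2016) gives weak convergence to $N(0,\sigma^2\Sigma^{-1})$ at a fixed smooth slope. Here the convergence is uniform, has a rate, and holds jointly with all coordinates of the slope. Also $\mathcal I^{-1}\le\sigma^2$, with equality only for normal errors.

The bound on $\Delta_n$ also settles questions of optimality. For any subset of $\Theta_R$ and any loss with values in $[0,1]$, both allowed to depend on $n$, the minimax risks in (1) and (2) differ by at most $C\delta_n$. This applies to estimation, testing and confidence sets for the slope, whether or not its smoothness class is aligned with the eigenfunctions of $\Gamma$.

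The next result shows that the first term of (3) is needed.

**Theorem 2** *Assume (A1), let $X$ be centred Gaussian, and let $\varepsilon$ be normal. Put $k_n=\min(m_n,\lfloor\sqrt n\rfloor)$. There are positive constants $c,C$, depending only on $\sigma$, such that*
$$\Delta_n\ge c\,k_n/\sqrt n-Ce^{-ck_n}.$$

We now turn to the spline estimator, for which no distribution has to be known and (A3) is not needed.

**Theorem 3** *Assume (A1), (A2), $E\varepsilon^4<\infty$ and $K=K_n=o(\sqrt n)$. For each fixed $\theta$ there are, on an enlarged probability space, vectors $G_n\sim N(0,I_{p+K})$ such that*
$$\big|\sqrt n\,\Omega_K^{1/2}(\widehat\vartheta-\vartheta^*)-\sigma G_n\big|=O_p\big(K/\sqrt n+\sqrt K\,e_K\big).$$

Couplings of this kind for series estimators appear in Belloni et al. (2015). Ours is a short consequence of the central limit theorem of Bonis (2020). Let $V_K$ be the lower right $K\times K$ block of $\Omega_K^{-1}$.

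**Corollary 1** *Assume the conditions of Theorem 3 and $Ke_K^2\to0$.*

*(i) If $\bar e_K\to0$ and $\sqrt n\,e_K\bar e_K\to0$, then $\sqrt n(\widehat\beta-\beta)\xrightarrow{D}N(0,\sigma^2\Sigma^{-1})$.*

*(ii) The ratio $n\|\widehat\alpha-\alpha^*\|^2/\operatorname{tr}V_K$ and its reciprocal are both $O_p(1)$, and $\operatorname{tr}V_K\ge K^2/\operatorname{tr}\Gamma$.*

**Remark 3** For splines of degree $\nu$, the conditions of Zhou et al. (2016) give $e_K+\bar e_K=O(K^{-\nu-1})$ and $K\asymp n^r$ with $1/(4\nu+4)<r<1/2$. Under (A2), Theorem 3 therefore covers their whole range of knots and contains their normal limit as a marginal.

Their Theorem 2 asserts that $\|\widehat\alpha-\alpha\|^2=O_p(K/n+K^{-2\nu-2})$. This is incorrect. Take $\alpha=0$, Brownian $X$, and independent standard normal $\mathbf Z$ and $\varepsilon$. Then $\alpha^*=0$, so by Corollary 1(ii) the squared error is at least of order $K^2/n$. This exceeds their bound when $r>1/(2\nu+4)$. The mistake is in their Lemma 1(ii): the $K$ eigenvalues of the spline Gram matrix have a sum that is bounded in probability, so they cannot stay away from zero.

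## 4 Examples

We illustrate the results with three models in which the bounds can be evaluated analytically.

**Model 1 (polynomial decay).** Let $(X,\mathbf Z)$ be centred and jointly Gaussian with $\Sigma$ positive definite. Let $\varepsilon$ be normal and $\lambda_k\asymp k^{-\gamma}$ with $\gamma>1$. For $R\ge1$ we have $m_n\asymp(nR^2)^{1/(\gamma+1)}$ and $\delta_n\asymp m_n/\sqrt n$ as $n\to\infty$. For fixed $R$, Theorems 1 and 2 give
$$\Delta_n\asymp n^{-(\gamma-1)/(2\gamma+2)}.$$
For Brownian motion this is $n^{-1/6}$. If the radius $R_n\ge1$ varies with $n$, then $\Delta_n\to0$ if and only if $R_n=o(n^{(\gamma-1)/4})$.

**Model 2 (very rough curves).** Assume (A1)–(A3) and $\lambda_k\asymp1/\{k\log^2(k+1)\}$. For fixed $R$ we have $m_n\asymp\sqrt n/\log n$, so $\Delta_n=O(1/\log n)$.

**Model 3 (failure without (A2)).** Let $X=\phi_J$ for an orthonormal basis $(\phi_j)$, with $P(J=j)=2^{-j}$. Let $\mathbf Z$ and $\varepsilon$ be standard normal, independent of each other and of $X$. Then $\|X\|=1$ and (A1) and (A3) hold.

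Take $R=1$ and $n=2^j$, and compare $\theta=(0,0)$ with $\theta=(0,\phi_j)$. Put $T(x)=2\Phi(\sqrt x/2)-1$, where $\Phi$ is the standard normal distribution function. The total variation distance between the two laws is $T(1)$ in (2). In (1) it is $ET(N)$, where $N\sim\mathrm{Bin}(n,1/n)$. Since $T$ is strictly concave and $N$ tends to a Poisson variable with mean one, $ET(N)$ has a limit below $T(1)$. Hence $\Delta_n\not\to0$.

## 5 Conclusion and further research

Under (A1)–(A3), the partial functional linear model is asymptotically Gaussian as a whole, uniformly over $L^2$ balls of slopes. The only spectral fact needed for this is $k\lambda_k\to0$, which follows from $E\|X\|^2<\infty$.

Theorem 1 treats the error density and the design as known. Theorem 3 avoids this, but it gives a coupling, needs a good spline approximation and does not assert sufficiency. Our lower bound is proved only in the Gaussian case, and we do not claim that the second term of (3) is necessary for irregular spectra. Unknown error densities and discretely observed curves are natural next questions.

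## Appendix

Constants $c,C>0$ may change from line to line. In Lemmas 3–5 and the proof of Theorem 1 they depend only on $p,\kappa,f$. We write $\|\cdot\|_q$ for the $L^q(P)$ norm. For a sequence $v$, let $v_{\le j}$ and $v_{>j}$ be its head and tail, and for an integer $d\ge1$ put
$$\rho_d(v)^2=\sum_k\max(k,d)\,v_k^2=d|v|^2+\sum_{j\ge d}|v_{>j}|^2 .$$

**Lemma 1** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in $\mathbb R^D$, with $E\zeta\zeta^T\succeq I_D/2$ and $E(w^T\zeta)^4\le\kappa_1|w|^4$ for all $w$. There is $c_0=c_0(\kappa_1)\in(0,1)$ such that, if $D\le c_0n$, then $\sum_i\zeta_i\zeta_i^T\succeq nI_D/4$ with probability at least $1-2e^{-c_0n}$.*

*Proof* Let $\Omega=E\zeta\zeta^T$. Oliveira (2016, Theorem 1.1) shows that if $E(w^T\zeta)^4\le h^2(w^T\Omega w)^2$ for all $w$, then with probability at least $1-t$,
$$\frac1n\sum_i\zeta_i\zeta_i^T\succeq\Big\{1-9h\sqrt{\frac{D+2\log(2/t)}n}\Big\}\Omega .$$
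Take $h^2=4\kappa_1$ and $t=2e^{-c_0n}$, with $9h\sqrt{3c_0}\le1/2$. □

**Lemma 2** *Let $d\ge1$ and $D\le c_0(\kappa_1)n$. There is a Borel map $O$ from $n\times D$ matrices to $n\times D$ matrices with orthonormal columns with the following property. Suppose that the rows of $\Xi$ are i.i.d. copies of $\zeta^T$, where $E(w^T\zeta)^4\le\kappa_1|w|^4$ for all $w$ and $\|E\zeta\zeta^T-I_D\|_{op}\le\tau\le1/2$. Then for all $v\in\mathbb R^D$,*
$$E|\Xi v-\sqrt n\,O(\Xi)v|^2\le C(\kappa_1)\,(1+n\tau^2/d)\,\rho_d(v)^2 .$$

*Proof* Put $d_l=2^ld$ for $l\ge0$ and $d_{-1}=0$. Block $l$ consists of the indices $k\le D$ in $(d_{l-1},d_l]$. Let $\Xi_l$ be the corresponding columns. Let $\Pi_l$ be the projection on the span of $\Xi_0,\dots,\Xi_l$, with $\Pi_{-1}=0$. If $\Xi$ has rank $D$, set
$$M_l=(I_n-\Pi_{l-1})\Xi_l,\qquad T_l=(M_l^TM_l)^{1/2},\qquad O_l=M_lT_l^{-1},$$
and $O(\Xi)=(O_0,O_1,\dots)$. Otherwise let $O(\Xi)$ be a fixed matrix with orthonormal columns.

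Let $S=\Xi^T\Xi$. Let $A_l$ extract the coordinates in blocks $0,\dots,l$, and put $S_l=A_lSA_l^T$. Write $v_{(l)}$, $v_{(>l)}$ and $v_{(\ge l)}$ for the parts of $v$ in the indicated blocks, padded with zeros where necessary.

Suppose that $S\succeq nI_D/4$. The vector $\Xi v-\sqrt nO(\Xi)v$ lies in the range of $O(\Xi)$, and its image under $O_l^T$ is
$$(T_l-\sqrt nI)v_{(l)}+O_l^T\Xi v_{(>l)} .$$
Since $A_lv_{(>l)}=0$, the second term satisfies
$$|O_l^T\Xi v_{(>l)}|^2\le|\Pi_l\Xi v_{(>l)}|^2=|S_l^{-1/2}A_lSv_{(>l)}|^2\le\frac4n|A_l(S-nI)v_{(>l)}|^2. \tag{4}$$
For the first term, use $(\sqrt x-\sqrt n)^2\le x-2n+n^2/x$ for $x>0$. We have $T_l^2\preceq\Xi_l^T\Xi_l$, and by the Schur complement formula $T_l^{-2}$ is the last diagonal block of $S_l^{-1}$. Therefore
$$|(T_l-\sqrt nI)v_{(l)}|^2\le v_{(l)}^T(S_l-2nI+n^2S_l^{-1})v_{(l)}\le\frac4n|A_l(S-nI)v_{(l)}|^2. \tag{5}$$

For any fixed $w$, separating variance and squared mean gives
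$$E|A_l(S-nI)w|^2\le nE\{|A_l\zeta|^2(w^T\zeta)^2\}+n^2\tau^2|w|^2\le n(\kappa_1d_l+n\tau^2)|w|^2 .$$
By (4) and (5), the event $S\succeq nI_D/4$ contributes at most $8\sum_l(\kappa_1d_l+n\tau^2)|v_{(\ge l)}|^2$. This has the required size, because $d_l\ge d$ and $\sum_ld_l|v_{(\ge l)}|^2\le4\rho_d(v)^2$.

Finally, $E|\Xi v|^4\le\kappa_1n^2|v|^4$. By Lemma 1 and the Cauchy–Schwarz inequality, the complementary event contributes at most $Cn|v|^2e^{-c_0n/2}\le C|v|^2$. □

For $s>0$, let $f_s$ be the density of $\varepsilon_s=\varepsilon+g/\sqrt s$, where $g$ is standard normal and independent of $\varepsilon$. Put
$$\psi_s=-f_s'/f_s,\qquad a_s=\psi_s'/s,\qquad J_s=Ea_s(\varepsilon_s)^2 .$$

**Lemma 3** *Under (A3), for all $s>0$ and $|u|\le u_0$,*
$$\|a_s(\varepsilon_s+u)\|_4+\|a_s'(\varepsilon_s+u)\|_2\le\frac C{1+s},\qquad J_s\ge\frac1{(1+\sigma^2s)^2}.$$

*Proof* Let $\ell_j=f_s^{(j)}/f_s$ for $j=1,2,3$. The derivatives may be placed on either factor of the convolution. Hence $\ell_j(\varepsilon_s)$ is the conditional expectation, given $\varepsilon_s$, both of $(f^{(j)}/f)(\varepsilon)$ and of $(-1)^js^{j/2}H_j(g)$, where $H_j$ is the Hermite polynomial. It follows that $\|\ell_j(\varepsilon_s)\|_{16}\le C\min(1,s^{j/2})$. Since
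$$\psi_s'=\ell_1^2-\ell_2,\qquad \psi_s''=3\ell_1\ell_2-2\ell_1^3-\ell_3,$$
we obtain $\|a_s(\varepsilon_s)\|_8+\|a_s'(\varepsilon_s)\|_4\le C/(1+s)$.

By Jensen's inequality, $\int f_s(\cdot-u)^2/f_s\le\int f(\cdot-u)^2/f\le C$. Thus $E|F(\varepsilon_s+u)|\le C\|F(\varepsilon_s)\|_2$ for every measurable $F$. Taking $F=a_s^4$ and $F=(a_s')^2$ proves the first claim.

Since $E\ell_2(\varepsilon_s)=0$, the Cramér–Rao inequality gives
$$Ea_s(\varepsilon_s)=s^{-1}E\ell_1(\varepsilon_s)^2\ge s^{-1}(\sigma^2+1/s)^{-1}.$$
This proves the second claim. □

Let $B$ be a standard Brownian motion independent of $\varepsilon$. Put $\omega_s=s\varepsilon+B_s$ and $x_s=\omega_s/s$, so that $x_s$ has density $f_s$. Let $(\mathcal F_s)$ be the augmented filtration of $\omega$. The innovation process
$$W_s=\omega_s-\int_0^sE(\varepsilon\mid\mathcal F_r)\,dr$$
is an $(\mathcal F_s)$-Brownian motion (Liptser and Shiryaev 2001, Chap. 7).

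**Lemma 4** *Under (A3), $\int_0^\infty J_s\,ds=\mathcal I$. For $|u|\le u_0$,*
$$\frac{f(\varepsilon-u)}{f(\varepsilon)}=\exp\Big(\int_0^\infty b_s\,dW_s-\frac12\int_0^\infty b_s^2\,ds\Big),\qquad b_s=\int_0^ua_s(x_s-w)\,dw .$$

*Proof* Let $EF(\varepsilon)^2<\infty$. By Bayes' formula, $E\{F(\varepsilon)\mid\mathcal F_s\}=F_s(x_s)$, where $F_s(x)$ is a ratio of Gaussian convolutions and is smooth on $(0,\infty)\times\mathbb R$. This process is a martingale, so Itô's formula reduces to
$$dF_s(x_s)=s^{-1}F_s'(x_s)\,dW_s .$$
The martingale tends to $F(\varepsilon)$ as $s\to\infty$, because $x_s\to\varepsilon$. It tends to $EF(\varepsilon)$ as $s\to0$. Indeed, the law of $\omega$ on $[0,1]$ is absolutely continuous with respect to Wiener measure, so $\mathcal F_{0+}$ is trivial.

For $F=-f'/f$ we have $EF(\varepsilon)=0$ and $F_s=\psi_s$. The Itô isometry gives the first claim. For $F=f(\cdot-u)/f$ we have $F_s=f_s(\cdot-u)/f_s$ and $s^{-1}F_s'(x_s)=F_s(x_s)b_s$. This martingale starts at one and has a positive limit, so it is the stated stochastic exponential. □

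Let $\mathcal M$ be the closure of $\{\mu_\theta\}$ in $L^2(P)$. By Fatou's lemma, the inequality in (A2) holds throughout $\mathcal M$. Apply Gram–Schmidt orthonormalization in $L^2(P)$ to $Z_1,\dots,Z_p,\chi_1,\chi_2,\dots$, where $Z_j$ are the components of $\mathbf Z$. By (A1) this gives an orthonormal basis $\xi_1,\xi_2,\dots$ of $\mathcal M$. Write $\xi_{ik}$ for the value of $\xi_k$ at observation $i$.

For $v\in\ell_2$, let $\mathsf P_v^n$ be the law of a sample with regression function $\sum_kv_k\xi_k$. Let $\mathsf N_v^n$ be the law of $(v_k+g_k/\sqrt{n\mathcal I})_{k\ge1}$.

**Lemma 5** *Assume (A1)–(A3). For all $n,d\ge1$ there are Markov kernels $\mathsf M,\mathsf M'$ such that, for all $v\in\ell_2$,*
$$d_{TV}(\mathsf M\mathsf P^n_v,\mathsf N^n_v)+d_{TV}(\mathsf P^n_v,\mathsf M'\mathsf N^n_v)\le C\bar\rho,\qquad \bar\rho=(1+n|v|^2/d)^{1/2}\rho_d(v).$$

*Proof* Let $\kappa_1=\kappa_1(\kappa,f)$ be the constant in (8) below, and put $D=\lfloor c_0(\kappa_1)n\rfloor$. From the definitions,
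$$|v|^2+n|v|^4+n|v_{>D}|^2\le C\bar\rho^2. \tag{6}$$
We may assume that $\bar\rho$ is below a small constant, since otherwise the bound is trivial.

*Construction.* Generate independent Brownian motions $B_i$. Put $\omega_{i,s}=sY_i+B_{i,s}$ and $x_{i,s}=\omega_{i,s}/s$. Let $\bar P_v$ be the joint law of the design and these paths. The sample can be recovered from them, because $Y_i=\lim_{s\to\infty}x_{i,s}$. The laws $\bar P_v$ are mutually equivalent because $f>0$.

Use the filtration generated by the paths, with the design known at time zero. Let $W=(W_1,\dots,W_n)^T$ be the vector of innovations under $\bar P_0$. Let $\Xi_s$ be the matrix with rows
$$J_s^{-1/2}a_s(x_{i,s})(\xi_{i1},\dots,\xi_{iD}),$$
and define
$$G=\mathcal I^{-1/2}\int_0^\infty J_s^{1/2}O(\Xi_s)^T\,dW_s .$$
None of these objects depends on $v$. The integral has deterministic quadratic variation. By Lemma 4, under $\bar P_0$ the vector $G$ is therefore $N(0,I_D)$ and independent of the design.

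Put $q_s=\sqrt{nJ_s}\,O(\Xi_s)v_{\le D}$ and define $Q_v$ by
$$\frac{dQ_v}{d\bar P_0}=\exp\Big(\sqrt{n\mathcal I}\,v_{\le D}^TG-\frac{n\mathcal I}2|v_{\le D}|^2\Big)=\exp\Big(\int_0^\infty q_s^TdW_s-\frac12\int_0^\infty|q_s|^2ds\Big).$$
Under $Q_v$ the design keeps its distribution and $G\sim N(\sqrt{n\mathcal I}\,v_{\le D},I_D)$. The conditional law of the design and paths given $G$ does not depend on $v$.

*Comparison of $\bar P_v$ and $Q_v$.* Let $u_i=\sum_kv_k\xi_{ik}$ and $\mathcal A=\{\max_i|u_i|\le u_0\}$. By (A2), $P(\mathcal A^c)\le Cn|v|^4$.

Given a design in $\mathcal A$, Lemma 4 expresses $d\bar P_v/d\bar P_0$ as the stochastic exponential of $\int b_s^TdW_s$, where
$$b_{i,s}=\int_0^{u_i}a_s(x_{i,s}-w)\,dw .$$
By Girsanov's theorem, $W^v=W-\int b_s\,ds$ is a Brownian motion under $\bar P_v$, and
$$\log\frac{d\bar P_v}{dQ_v}=\int_0^\infty(b_s-q_s)^TdW_s^v+\frac12\int_0^\infty|b_s-q_s|^2ds .$$
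Pinsker's inequality, applied conditionally on the design, yields
$$d_{TV}(\bar P_v,Q_v)\le P(\mathcal A^c)+\frac12\Big(\int_0^\infty E_v\{1_{\mathcal A}|b_s-q_s|^2\}\,ds\Big)^{1/2}, \tag{7}$$
where $E_v$ is expectation under $\bar P_v$.

Under $\bar P_v$ we have $x_{i,s}=\varepsilon_{i,s}+u_i$, where the $\varepsilon_{i,s}$ are i.i.d. with density $f_s$ and independent of the design. With $r_i=\sum_{k>D}v_k\xi_{ik}$, write
$$b_{i,s}-q_{i,s}=\{b_{i,s}-a_s(x_{i,s})u_i\}+a_s(x_{i,s})r_i+J_s^{1/2}\big[\{\Xi_s-\sqrt nO(\Xi_s)\}v_{\le D}\big]_i .$$
On $\mathcal A$, Taylor's formula and Lemma 3 bound the second moments of the first two terms, given the design, by $Cu_i^4/(1+s)^2$ and $Cr_i^2/(1+s)^2$. Their contribution to the integral in (7) is at most $C(n|v|^4+n|v_{>D}|^2)$.

For the third term, put $\tilde u_i=u_i1\{|u_i|\le u_0\}$. On $\mathcal A$, the rows of $\Xi_s$ coincide with the i.i.d. vectors
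$$\zeta_i^T=J_s^{-1/2}a_s(\varepsilon_{i,s}+\tilde u_i)(\xi_{i1},\dots,\xi_{iD}).$$
Lemma 3 gives $Ea_s(\varepsilon_s+u)^4\le CJ_s^2$ and $|Ea_s(\varepsilon_s+u)^2-J_s|\le C|u|J_s$ for $|u|\le u_0$. Hence, by (A2), for every unit vector $w$,
$$E(w^T\zeta_1)^4\le\kappa_1,\qquad |E(w^T\zeta_1)^2-1|\le CE\Big\{|u_1|\Big(\sum_{k\le D}w_k\xi_{1k}\Big)^2\Big\}\le C|v|, \tag{8}$$
with constants independent of $s$ and $v$. Lemma 2 applies with $\tau=C|v|\le1/2$. The third term thus contributes at most $C\bar\rho^2\int_0^\infty J_s\,ds=C\mathcal I\bar\rho^2$. By (6) and (7),
$$d_{TV}(\bar P_v,Q_v)\le C\bar\rho .$$

*The kernels.* The kernel $\mathsf M$ generates the paths, computes $G$, appends independent standard normal variables and divides by $\sqrt{n\mathcal I}$. Given a Gaussian observation $y$, the kernel $\mathsf M'$ draws the design and paths from their $\bar P_0$-conditional law given $G=\sqrt{n\mathcal I}\,y_{\le D}$, and reads off the sample. Each error is at most $d_{TV}(\bar P_v,Q_v)+\sqrt{n\mathcal I}\,|v_{>D}|\le C\bar\rho$. □

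**Proof of Theorem 1** Let $v$ be the coordinate sequence of $\mu_\theta$ in the basis $(\xi_k)$. After multiplying $y_0$ by $\Sigma^{1/2}$, model (2) observes the coordinates of $\mu_\theta$ in the orthonormal basis $(\Sigma^{-1/2}\eta,\chi_1,\chi_2,\dots)$ of $\mathcal M$, with i.i.d. normal noise. An orthogonal change of basis, given by almost surely convergent series, transforms (2) exactly into $\mathsf N_v^n$ and back.

Put $m=m_n$ and $d=m+p$, so that $m+1\le d\le p\delta_n\sqrt n$. We may assume that $\delta_n$ is below a small constant. For $j\ge p$, the span of $\xi_1,\dots,\xi_j$ contains the components of $\mathbf Z$ and $\chi_1,\dots,\chi_{j-p}$. Hence $|v_{>j}|^2\le\sum_{k>j-p}\lambda_k\alpha_k^2$. For $\theta\in\Theta_R$ it follows that
$$|v_{>d}|^2\le R^2\lambda_{m+1}\le\frac dn,\qquad \sum_{j\ge d}|v_{>j}|^2\le R^2\sup_{k>m}k\lambda_k. \tag{9}$$

Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\mathcal B$ be the event that the Gram matrix of $\xi_1,\dots,\xi_d$ in the first part is at least $n_1I_d/4$. By Lemma 1, $P(\mathcal B^c)\le Ce^{-cn}\le C\delta_n$.

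Let $\check v$ be the least squares estimator on these $d$ regressors in the first part, extended by zeros, and put $\check v=0$ on $\mathcal B^c$. The omitted part of the regression function is orthogonal to the regressors. Thus (A2) and (9) give
$$E\{1_{\mathcal B}|\check v-v_{\le d}|^2\}\le\frac{16d}{n_1}(\sigma^2+\kappa|v_{>d}|^2)\le\frac{Cd}n. \tag{10}$$
For $h=v-\check v$, (9) and (10) imply $E(1_{\mathcal B}|h|^2)\le Cd/n$ and $E\{1_{\mathcal B}\rho_d(h)^2\}\le C\delta_n^2$. By the Cauchy–Schwarz inequality,
$$E\big\{1_{\mathcal B}(1+n|h|^2/d)^{1/2}\rho_d(h)\big\}\le C\delta_n. \tag{11}$$

Subtract $\sum_k\check v_k\xi_{ik}$ from the responses in the second part. Given the first part, the result has law $\mathsf P_h^{n_2}$. Apply $\mathsf M$ and add $\check v$. In the opposite direction, subtract $\check v$ from the Gaussian observation, apply $\mathsf M'$, and add $\sum_k\check v_k\xi_{ik}$ to the generated responses. By Lemma 5 and (11), the experiments $\mathsf P_v^{n_1}\otimes\mathsf P_v^{n_2}$ and $\mathsf P_v^{n_1}\otimes\mathsf N_v^{n_2}$ are within Le Cam distance $C\delta_n$.

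Next take the first $d$ coordinates of the Gaussian observation as the pilot $\check v$. It satisfies (10) with no exceptional event. The same argument replaces $\mathsf P_v^{n_1}$ by $\mathsf N_v^{n_1}$ at cost $C\delta_n$. Finally, $\mathsf N_v^{n_1}\otimes\mathsf N_v^{n_2}$ is exactly equivalent to $\mathsf N_v^n$: the weighted average has law $\mathsf N_v^n$, and the difference is independent of it with a law free of $v$. Hence $\Delta_n\le C\delta_n$.

Let $(\tilde y_0,\tilde y_1,\dots)$ be the output of the forward kernel in the coordinates of (2), and set
$$\widetilde\beta=\tilde y_0,\qquad \widetilde\alpha_k=(\tilde y_k-c_k^T\tilde y_0)/\sqrt{\lambda_k}.$$
This kernel uses the design distribution only through $\kappa$ and its second moments. Its error bound gives (i). Composing it with the backward kernel gives (ii).

The eigenvalues are nonincreasing and summable, so $k\lambda_k\to0$. For fixed $R$ we have $m_n\to\infty$ and $m_n^2/n\le R^2m_n\lambda_{m_n}$. Therefore $\delta_n\to0$. □

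**Proof of Theorem 2** Write $k=k_n$ and $j=\lceil k/8\rceil$. By enlarging $C$, we may assume that $k$ exceeds any fixed constant. Take
$$\beta=0,\qquad \alpha=\sum_{l\le k}v_l\phi_l/\sqrt{\lambda_l},\qquad v\sim N(0,I_k/(4n)).$$
Since $R^2\lambda_k\ge k/n$, this prior gives mass at most $P(|v|^2>k/n)\le e^{-k/2}$ to the complement of $\Theta_R$.

Consider the following decision problem. The statistician chooses a vector $\widehat v\in\mathbb R^k$ and an orthogonal projection $\Pi$ of rank $j$, and succeeds if
$$n(4+\sigma^{-2})\,|\Pi(\widehat v-v)|^2\le j .$$
Let $F_j$ be the chi-square distribution function with $j$ degrees of freedom. In (2), the posterior of $v$ is normal with precision $n(4+\sigma^{-2})I_k$. By Anderson's inequality, no randomized rule has average success probability above $F_j(j)$.

In (1), the posterior is normal with precision $4nI_k+\Xi^T\Xi/\sigma^2$, where $\Xi$ is the $n\times k$ matrix of scores $\chi_l$. Its entries are i.i.d. standard normal. By Bai and Yin (1988), the empirical spectral distribution of $(\Xi^T\Xi-nI_k)/\sqrt{nk}$ tends to the semicircle law on $[-2,2]$ whenever $k\to\infty$ and $k/n\to0$. That law gives mass greater than $1/8$ to $(1,2]$.

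For all large $k$ and all $n\ge k^2$, the $j$th largest singular value $s_j$ of $\Xi$ therefore has median at least $(n+\sqrt{nk})^{1/2}\ge\sqrt n+0.4\sqrt k$. It is a 1-Lipschitz function of the entries. Gaussian concentration gives $s_j\ge\sqrt n+0.2\sqrt k$, and hence $s_j^2\ge n+0.4\sqrt{nk}$, with probability at least $1-e^{-k/50}$.

Choose $\widehat v$ to be the posterior mean, and let $\Pi$ project on the top $j$ eigenvectors of $\Xi^T\Xi$. With $c_1=0.4/(1+4\sigma^2)$, the average success probability is at least
$$F_j\big(j+c_1j\sqrt{k/n}\big)-e^{-k/50}.$$
The density of $F_j$ is at least $c/\sqrt j$ on $[j,j+\sqrt j]$, and $c_1j\sqrt{k/n}\le\sqrt j$. The last display is thus at least $F_j(j)+ck/\sqrt n-e^{-k/50}$. The optimal average success probabilities in the two models differ by at most $\Delta_n+e^{-k/2}$, which proves the theorem. □

**Proof of Theorem 3** Put $d=p+K$, $\zeta=\Omega_K^{-1/2}U$ and $r=\mu_\theta-U^T\vartheta^*$. Then $E\zeta r=0$ and $\|r\|_2\le e_K$. Let
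$$\widehat S=\frac1n\sum_i\zeta_i\zeta_i^T,\qquad T=\frac1{\sqrt n}\sum_i\zeta_i\varepsilon_i,\qquad T'=\frac1{\sqrt n}\sum_i\zeta_ir_i .$$
By Lemma 1, $\widehat S\succeq I_d/4$ with probability tending to one. On that event,
$$\sqrt n\,\Omega_K^{1/2}(\widehat\vartheta-\vartheta^*)=T+(\widehat S^{-1}-I_d)T+\widehat S^{-1}T'.$$
By (A2), $E|T'|^2\le\kappa de_K^2$. Given the design, the second moment of the middle term is
$$\sigma^2\operatorname{tr}\{\widehat S^{-1}(\widehat S-I_d)^2\}\le4\sigma^2\|\widehat S-I_d\|_{HS}^2,$$
and $E\|\widehat S-I_d\|_{HS}^2\le E|\zeta|^4/n\le\kappa d^2/n$. Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

It remains to couple $T$. Let $V$ be centred in $\mathbb R^d$ with identity covariance and finite fourth moment. Bonis (2020, Theorem 1) bounds the quadratic Wasserstein distance between the normalized sum of $n$ i.i.d. copies of $V$ and $N(0,I_d)$ by
$$Cn^{-1/2}d^{1/4}\,\|E(|V|^2VV^T)\|_{HS}^{1/2},$$
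with $C$ absolute. For $V=\zeta\varepsilon/\sigma$, the matrix in this bound has operator norm at most $\kappa d\,E\varepsilon^4/\sigma^4$. The bound is therefore $O(d/\sqrt n)$, and an optimal coupling supplies $G_n$. □

**Proof of Corollary 1** The remainder in Theorem 3 is now $o_p(1)$.

(i) The upper left block of $\Omega_K^{-1}$ is $\Sigma_K^{-1}$, where $\Sigma_K=E\eta_K\eta_K^T\to\Sigma$. Hence $\sqrt n(\widehat\beta-\beta^*)\xrightarrow{D}N(0,\sigma^2\Sigma^{-1})$. For every $a\in S_K$, orthogonality gives
$$\beta^*-\beta=\Sigma_K^{-1}E\{(\eta_K-\eta)\langle X,\alpha-a\rangle\}.$$
Thus $|\beta^*-\beta|=O(e_K\bar e_K)=o(n^{-1/2})$.

(ii) Let $A$ consist of the last $K$ rows of $\Omega_K^{-1/2}$. Then $AA^T=V_K$ and $\|A\|_{op}^2\le\operatorname{tr}V_K$, so
$$\frac{\sqrt n\,\|\widehat\alpha-\alpha^*\|}{(\operatorname{tr}V_K)^{1/2}}=\sigma\sqrt{Q}+o_p(1),\qquad Q=\frac{|AG_n|^2}{\operatorname{tr}V_K}.$$
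The variable $Q$ is distributed as $\sum_lw_lg_l^2$, with $w_l\ge0$ and $\sum_lw_l=1$. Hence $EQ=1$, and for $x>0$,
$$P(Q\le x)\le e\prod_l(1+2w_l/x)^{-1/2}\le e\,(1+2/x)^{-1/2}.$$
So $Q$ and $1/Q$ are both $O_p(1)$.

Finally, let $\Gamma_K=(\langle\Gamma B_j,B_l\rangle)_{j,l\le K}$. Then $V_K\succeq\Gamma_K^{-1}$ and $\operatorname{tr}\Gamma_K^{-1}\ge K^2/\operatorname{tr}\Gamma_K\ge K^2/\operatorname{tr}\Gamma$. □
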